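# Universal Economies of Scale in Battery Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** How large must one shared battery be to replace $N$ private batteries of size $B$? Deulkar, Nair and Kulkarni argued, by comparing large deviations exponents, that for independent users the answer does not grow with $N$. We study this question at every battery size, for ideal batteries without transmission limits, measuring reliability by the long run rate of unserved energy. Independence alone is not enough: some Markov users need the full capacity $NB$. We prove that it is enough if each user's net generation is stationary, integrable and positively associated in time. There is then an absolute constant $K_0$ such that, for $K\ge K_0$, a shared battery of size $KB$ loses at most $1+K_0/K$ times as much load as the private batteries together. The users may be heterogeneous, heavy tailed and long range dependent. For users that are also i.i.d. over time, we find the exact threshold $\kappa=1+\frac12+\frac16+\frac1{42}+\cdots=1.69103\ldots$. The shared loss is within a constant factor of the private loss when $K>\kappa$, and can exceed it by any factor when $K<\kappa$.

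## I. Introduction

Storage makes wind and solar power dependable, but a battery large enough for one generator to meet a strict reliability target is expensive. Deulkar, Nair and Kulkarni [1] observed in wind data that distant generators can share a battery no larger than the one each would need alone. To explain this, they showed that for independent Markov users with positive drift, the loss of load probability (LOLP) of the pool decays with battery size at least as fast as that of the worst user.

A planner needs the conclusion they drew from this: if size $B$ is enough for each user, then about the same size is enough for all. As [1] notes, this step rests on an approximation. The decay rate describes the limit $B\to\infty$ for a fixed set of users, and it ignores a prefactor that depends on $N$. With heavy tails or long memory, the rate can also be zero.

This paper compares the shared and private systems directly. Reliability is measured by the *lost load rate* (LLR), the average energy left unserved per slot [2], [3]. We obtain three results for independent users.

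1. Under the assumptions of [1] alone, there may be no economy of scale (Section II).
2. Suppose each user's net generation is stationary, integrable and *associated* in time, a standard way of saying that good and bad weather tend to persist. Then, for an absolute constant $K_0$ and all $K\ge K_0$,
$$\mathsf{LLR}(KB)\le\Big(1+\frac{K_0}{K}\Big)\sum_{i=1}^N\mathsf{LLR}_i(B),$$
where the left side refers to the pool and the right side to the private batteries (Theorem 1). The error is a fraction of the load that is *lost*, so the guarantee is equally strong at every reliability level.
3. If each user's net generation is i.i.d. over time, the threshold in $K$ for matching the private loss up to a constant factor is $1.69103\ldots$ (Theorem 2).

The constant $K_0$ given by the proof is large, and we have not optimized it. It does not depend on $N$, on $B$, or on the users' distributions, drifts or time scales.

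### Related literature

The closest work is [1]. Large battery asymptotics for one user appear in [2], and fair scheduling of a shared battery is studied in [3]. Bayram et al. [4] size shared storage through a Markov fluid model.

A battery is a finite queue, and the comparison of exponents in [1] is an instance of the additivity of effective bandwidths [5]. Botvich and Duffield [6] showed that positive correlations yield further economies as the number of sources and the buffer grow together. Choudhury, Lucantoni and Whitt [7] showed that estimates based on the exponent alone can be far off in either direction. Smith and Whitt [8] proved exact pooling inequalities for classical service systems with a common service distribution, and showed that they can fail otherwise. We know of no earlier comparison of shared and private loss rates that is uniform in the number of users, the buffer size and the input laws.

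The proofs borrow several ideas. That positive dependence enlarges a queue in convex order is well known; see [9]. Newman and Wright [12] proved a maximal inequality for centered associated sums with finite variance. Our sums have arbitrary drift and only a first moment, so we develop a substitute (Lemma 3) and use it in the manner of Ottaviani's inequality. The constant $1.69103\ldots$ and the greedy argument behind it come from bin packing [13], [14].

## II. Example Study

Three examples show what can be hoped for. Each private battery has size $1$ and the shared battery has size $K$. The users are independent. For small $q$, and after a change of energy unit, they satisfy all the assumptions of [1].

### A. Users that alternate

Each user follows a two-state Markov chain that stays in its current state with probability $q$. One state has a deficit of $1$ and the other a surplus of $2$. A private battery fails exactly when a deficit follows a deficit, so its LOLP and LLR both equal $q/2$.

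All $N$ users are in deficit together with probability $2^{-N}$. For $K<N$, the pool therefore has LOLP at least $2^{-N}$ and LLR at least $2^{-N}(N-K)$. As $q\downarrow0$, the shared loss exceeds the total private loss by an unbounded factor. Some assumption on dependence over time is thus necessary.

### B. Users with unequal deficits

Let $s_1=2$ and $s_{i+1}=s_i(s_i-1)+1$. This is Sylvester's sequence $2,3,7,43,\ldots$, and induction gives $\sum_{i\le N}1/s_i=1-1/(s_{N+1}-1)$. Define
$$\kappa:=\sum_{i\ge1}\frac1{s_i-1}=1.69103\ldots$$

Independently in each slot, user $i$ has a deficit of $1/(s_i-1)$ with probability $q^{1/s_i}$, and a surplus of $1$ otherwise. Its battery fails exactly when the last $s_i$ slots are all deficits. Its LOLP is therefore $q$, and its LLR is at most $q$.

Given $K<\kappa$, choose $N$ with $\sum_{i\le N}1/(s_i-1)>K$. The pool loses at least a fixed positive amount whenever all users are in deficit together. This has probability $q^{1-1/(s_{N+1}-1)}$, so the ratio of shared to private loss is again unbounded as $q\downarrow0$.

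### C. The choice of metric

Take $N=1/q$ users that are i.i.d. over time. Each has a deficit of $1$ with probability $q$, a surplus of $2/q$ with probability $q^2$, and zero net generation otherwise. Each private LOLP is at most $q$.

The pool loses load at the end of any $\lfloor K\rfloor+1$ consecutive slots that each contain a deficit and no surplus. As $q\downarrow0$, the probability of this tends to $(1-e^{-1})^{\lfloor K\rfloor+1}$. Hence no fixed $K$ preserves the probability that *some* user loses load. A result uniform in $N$ calls for a metric that adds over users, such as the LLR.

## III. Methods: Economies of scale at every battery size

### A. Notation

An *interval* is a finite set of consecutive integers. For a process $Z$, we write $Z[I]=\sum_{k\in I}Z(k)$ and $Z[m,n)=\sum_{m\le k<n}Z(k)$. A *dyadic* number is one of $1,2,4,\ldots$, and a *$t$-block* is an interval $[jt,(j+1)t)$ with $j\in\mathbb Z$. The projection of $z$ onto $[x,y]$ is $[z]_{[x,y]}$, and $z^\pm=\max(\pm z,0)$. The letters $C,c$ denote positive constants that may change from line to line. They are absolute except in Section III-I.

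### B. Model

User $i$ has a real valued, stationary net generation process $r_i(k)$, $k\in\mathbb Z$, with $\mathbb E|r_i(0)|<\infty$. We work with the *deficit* $X_i=-r_i$.

A battery of size $B$ driven by a deficit process $X$ is operated greedily, as in [1]. Its empty space $w(k)$ and the lost load $\ell(k)$ satisfy
$$w(k+1)=[w(k)+X(k)]_{[0,B]},\qquad \ell(k)=(w(k)+X(k)-B)^+.\tag{1}$$
Following Loynes [15], start with a full battery at time $-m$ and let $m\to\infty$. Then $w(k)$ increases to a stationary solution of (1). Each $w(k)$ is a bounded limit of nondecreasing functions of finitely many past deficits. We use this solution unless stated otherwise.

A family of random variables is *associated* [10] if any two bounded, coordinatewise nondecreasing functions of finitely many of them have nonnegative covariance. In particular, increasing events are positively correlated. Association is preserved by negating all the variables, by taking nondecreasing functions, and by joining independent families [10]. Associated processes include:

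- i.i.d. sequences;
- stationary, stochastically monotone Markov chains on a subset of $\mathbb R$;
- nondecreasing functions of a stationary Gaussian process with nonnegative autocorrelations [11], however slowly these decay.

### C. Lost load rate

Define $\mathsf L(X,B):=\mathbb E\,\ell(0)$, and set
$$\mathsf{LLR}_i(B):=\mathsf L(X_i,B),\qquad \mathsf{LLR}(B):=\mathsf L\Big(\sum_iX_i,\,B\Big).$$
The initial charge affects the cumulative lost load by at most $B$. So $\mathsf L(X,B)$ is also the long run expected loss per slot of a battery that starts full.

Let $Y=X-\ell$. The projection at $0$ in (1) can only raise $w$, so every solution satisfies
$$\max\big(Y[m,n),-B\big)\le w(n)-w(m)\le B.\tag{2}$$
For a battery that is full at time $0$,
$$\ell[0,n)=\max_{\mathcal I}\sum_{I\in\mathcal I}\big(X[I]-B\big),\tag{3}$$
where $\mathcal I$ ranges over families of disjoint subintervals of $[0,n)$.

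Indeed, "$\ge$" follows from (2). For equality, cut time at the instants when the battery is full. In each piece that contains a loss, take the interval from its first slot to its last loss. We call these the *loss intervals*. No energy is spilled during a loss interval $I$. Hence $X[I]=B+\ell[I]$, and $X[J]\ge-B$ for every subinterval $J\subseteq I$.

For jointly stationary $X,X'$, formula (3) gives
$$\begin{aligned}\mathsf L(X,B)&\le \mathsf L(X',B)+\mathbb E\big(X(0)-X'(0)\big)^+,\\ \mathsf L(X+X',B+B')&\le \mathsf L(X,B)+\mathsf L(X',B').\end{aligned}\tag{4}$$

### D. Scaling of the shared battery

Let $\ell_i$ be the load that user $i$ loses with a private battery of size $B$. From now on,
$$X=\sum_iX_i,\qquad Y_i=X_i-\ell_i,\qquad Y=\sum_iY_i.$$
The process $Y$ describes a simple sharing rule. Each user sheds the load it would have shed on its own, and passes its remaining deficit or surplus to the common battery. The quantity $\mathsf L(Y,KB)$ is the additional loss under this rule.

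**Theorem 1.** *There is an absolute constant $K_0$ with the following property. Let $r_1,\ldots,r_N$ be independent processes, each stationary, integrable and associated. Then for all $B>0$ and $K\ge K_0$,*
$$\mathsf L(Y,KB)\le\frac{K_0}{K}\sum_{i=1}^N\mathsf{LLR}_i(B).$$
*Consequently,*
$$\mathsf{LLR}(KB)\le\Big(1+\frac{K_0}K\Big)\sum_{i=1}^N\mathsf{LLR}_i(B).$$

The theorem also gives bounds for locally dependent users and for the users' own LOLPs.

**Corollary 1.** *Let $K\ge K_0$.*

*(i) Let the users be jointly stationary, each integrable and associated. If they can be split into $\chi$ classes, with mutual independence within each class, then $\mathsf{LLR}(\chi KB)\le(1+K_0/K)\sum_i\mathsf{LLR}_i(B)$.*

*(ii) In the setting of Theorem 1, suppose that $B$, $KB$ and all net generations are integers, and that $r_i\ge-d$ for some $d>0$. Then a shared battery of size $KB$ can be operated so that the users' average LOLP is at most $1+K_0d/K$ times its value with private batteries.*

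*Proof.* For (i), apply Theorem 1 to each class and use (4). For (ii), use the sharing rule above, and divide any shortfall of the common battery in whole units among the users with $Y_i(k)>0$. The number of users affected is at most the shortfall. Its mean is at most $(K_0/K)\sum_i\mathsf{LLR}_i(B)$, and $\mathsf{LLR}_i(B)\le d\,\mathbb P[\ell_i(0)>0]$. ∎

For users without memory, we can say exactly how much larger the shared battery must be.

**Theorem 2.** *For each $K>\kappa$ there is a constant $C_K$, depending only on $K$, such that*
$$\mathsf{LLR}(KB)\le C_K\sum_{i=1}^N\mathsf{LLR}_i(B)$$
*for all $N$, all $B>0$, and all independent users whose net generations are integrable and i.i.d. over time. For $K<\kappa$, no such constant exists.*

The second assertion was proved in Section II-B. The remaining proofs occupy the rest of this section. Throughout, we rescale energy so that $B=1$, and write
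$$\varepsilon_i=\mathsf{LLR}_i(1),\qquad \varepsilon=\sum_i\varepsilon_i.$$

### E. Proof of Theorem 1

The proof rests on two lemmas. The first shows that a small private loss forces an exponential moment bound on the clipped deficit. It is proved in Section III-F.

**Lemma 1.** *For every user $i$, every $n\ge1$ and all $\theta,\xi,\delta>0$,*
$$\mathbb E\exp\Big(\theta\,\big[X_i[0,n)\big]_{[-1,\xi]}\Big)\le1+\frac{n\varepsilon_i}{\delta}\,e^{\theta(1+\xi+\delta)}.$$

If $\varepsilon=0$, letting $\theta\to\infty$ shows that all deficits are nonpositive, and both theorems are trivial. We therefore assume $\varepsilon>0$.

Call a dyadic $T$ *short* if $3\varepsilon T\le e^{-5}$. Let $\mathcal E(T,y)$ be the event that some interval $I$, starting in $[0,T)$ and with $T\le|I|<2T$, satisfies
$$Y[I]>y\quad\text{and}\quad Y[J]\ge-y\ \text{ for all subintervals }J\subseteq I.$$
The second lemma, proved in Section III-G, is the main estimate.

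**Lemma 2.** *If $T$ is short and $y\ge400$, then $\mathbb P[\mathcal E(T,y)]\le C(\varepsilon T)^2e^{-y/50}$.*

*Step 1: a fixed interval.* Let $Z_i=\max(Y_i[0,n),-1)$. By (2), $|Z_i|\le1$ and $\mathbb EZ_i\le0$. Also $Z_i\le[X_i[0,n)]_{[-1,1]}$, so Lemma 1 gives $\mathbb Ee^{Z_i}\le1+e^3n\varepsilon_i$. For $|z|\le1$ and $0<\theta\le1/e$,
$$e^{\theta z}-1-\theta z\le\theta^2z^2\le e\theta^2(e^z-1-z).\tag{5}$$
Therefore
$$\mathbb Ee^{\theta Z_i}-1\le(\theta-e\theta^2)\,\mathbb EZ_i+e\theta^2(\mathbb Ee^{Z_i}-1)\le e^4\theta^2n\varepsilon_i.$$
By independence, $\mathbb Ee^{\theta Y[0,n)}\le\exp(e^4\theta^2n\varepsilon)$. Taking $\theta=1/(e\sqrt{1+\varepsilon n})$ yields
$$\big\|Y[0,n)^+\big\|_4\le C\sqrt{1+\varepsilon n}.\tag{6}$$

*Step 2: the worst interval in a block.* Let $R(T)\ge0$ be the maximum of $Y[I]$ over subintervals of $[0,T)$, including the empty one. Let $t_0$ be the largest short number, or $1$ if there is none. In both cases $\varepsilon t_0\ge c$. We claim that
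$$\|R(T)\|_4\le C\sqrt{\varepsilon T}\qquad\text{for all dyadic }T\ge t_0.\tag{7}$$

First take $T=t_0$. If no number is short, (7) follows from (6). Otherwise, suppose $R(t_0)>y\ge400$, and choose a minimal interval $I$ with $Y[I]>y$. Its proper prefixes and suffixes have sum at most $y$, so its nonempty prefixes have positive sum. Every subinterval therefore has sum at least $-y$. By Lemma 2 and stationarity,
$$\mathbb P[R(t_0)>y]\le\sum_{\text{dyadic }t\le t_0}\frac{t_0}{t}\,C(\varepsilon t)^2e^{-y/50}\le Ce^{-y/50}.$$
This proves (7) for $T=t_0$.

For larger $T$, split a subinterval of $[0,T)$ into at most two pieces that lie inside $t_0$-blocks, together with at most two $t$-blocks for each dyadic $t\in[t_0,T]$. The maximum of $m$ identically distributed nonnegative variables has $4$-norm at most $m^{1/4}$ times their common norm. Hence, by (6),
$$\|R(T)\|_4\le C\sum_{\text{dyadic }t\in[t_0,T]}(T/t)^{1/4}\sqrt{\varepsilon t}\le C\sqrt{\varepsilon T}.$$

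*Step 3: summing the losses.* Let $K\ge400$, and drive an initially full battery of size $K$ by $Y$. Its total loss is the sum of $Y[I]-K$ over its loss intervals. Say that $I$ has class $T$, for dyadic $T$, if $T\le|I|<2T$. At most one loss interval of class $T$ starts in any $T$-block. Let $T^*$ be the smallest dyadic number with $\varepsilon T^*\ge K^2$.

- *Short classes.* Subintervals of a loss interval have sum at least $-K$. So class $T$ contributes at most $\int_K^\infty\mathbb P[\mathcal E(T,y)]\,dy$ per $T$-block in expectation. By Lemma 2, all short classes together contribute at most $C\varepsilon e^{-K/50}$ per slot.

- *Other classes with $T<T^*$.* The expected contribution per $T$-block is at most $\mathbb E(R(4T)-K)^+\le\mathbb ER(4T)^4/K^3\le C(\varepsilon T)^2/K^3$. Dividing by $T$ and summing over dyadic $T<K^2/\varepsilon$ gives at most $C\varepsilon/K$ per slot.

- *Intervals of length at least $T^*$.* Each $T^*$-block meets at most two of these. Their contribution per slot is at most $2\,\mathbb ER(T^*)/T^*\le C\sqrt{\varepsilon/T^*}\le C\varepsilon/K$.

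Thus $\mathsf L(Y,K)\le C\varepsilon/K$, and we take $K_0=\max(400,C)$. The second inequality of the theorem follows from (4), because $X-Y=\sum_i\ell_i$ is nonnegative with mean $\varepsilon$. ∎

### F. Proof of Lemma 1

Let $U,V$ be integrable, nondecreasing functions of finitely many associated variables. Let $V'$ have the law of $V$ and be independent of $U$. Since $(u+v-x)^+=\int\mathbf 1\{u>z\}\mathbf 1\{v>x-z\}\,dz$, association gives
$$\mathbb E(U+V'-x)^+\le\mathbb E(U+V-x)^+\qquad(x\in\mathbb R).\tag{8}$$

Let $w$ be the empty space of user $i$'s private battery. Put $\varphi(x)=\mathbb E(w(0)-x)^+$ and $Z=\max(X_i[0,n),-1)$. By (2), $w(0)+Z\le w(n)+\ell_i[0,n)$. By dominated convergence, (8) applies with $U=w(0)$ and $V=Z$. Hence
$$\mathbb E\varphi(x-Z)\le\mathbb E\big(w(n)+\ell_i[0,n)-x\big)^+\le\varphi(x)+n\varepsilon_i.\tag{9}$$

The function $\varphi$ is nonincreasing, vanishes on $[1,\infty)$, and satisfies $\varphi(-\delta)\ge\delta$. Set
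$$D=1+\xi+\delta,\qquad \eta=\frac{\varphi(-\delta)}{e^{\theta D}-1}\ge\delta e^{-\theta D},\qquad g=\log(\varphi+\eta).$$
For $z\le\xi$ of either sign, with oriented integrals,
$$\int_{-\delta}^{1+\xi}\big(g(x-z)-g(x)\big)dx=\int_{-\delta-z}^{-\delta}g-\int_{1+\xi-z}^{1+\xi}g\ \ge\ z\big(g(-\delta)-\log\eta\big)=\theta Dz.$$
The left side is nondecreasing in $z$, so it is at least $\theta D\min(z,\xi)$ for every $z$. Jensen's inequality and (9) now give
$$\mathbb Ee^{\theta\min(Z,\xi)}\le\frac1D\int_{-\delta}^{1+\xi}\frac{\mathbb E\varphi(x-Z)+\eta}{\varphi(x)+\eta}\,dx\le1+\frac{n\varepsilon_i}{\eta}.\qquad∎$$

### G. Proof of Lemma 2

The process $Y$ is not a monotone function of the deficits, so association does not apply to it. We use instead the nondecreasing functions
$$F_\xi(I)=\sum_i\min(X_i[I],\xi).$$
By (2), $Y[I]\le F_1(I)\le F_3(I)$. For consecutive intervals $J,I,J'$, we also have
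$$F_1(J)+F_1(I)+F_1(J')\le F_3(J\cup I\cup J').\tag{10}$$

Lemma 1 with $\xi=3$ and $\delta=1$ gives $\mathbb Ee^{\theta F_3(I)}\le\exp(\varepsilon|I|e^{5\theta})$. Put $u=3\varepsilon T\le e^{-5}$, and let $|I|\le3T$. The choices $\theta=\frac15\log\frac1u$ and $\theta=1$ give, respectively,
$$\mathbb P[F_3(I)>z]\le e\,u^{z/5},\qquad \mathbb EX[I]^+\le\mathbb Ee^{F_3(I)-1}+\varepsilon|I|\le2.\tag{11}$$

A union bound over the endpoints of $I$ shows that
$$\mathbb P[\mathcal E(T,y)]\le eT^2u^{y/5}.\tag{12}$$
This settles $T\le2$. In general the factor $T^2$ must be removed, and the following lemma, proved in Section III-H, lets us round the endpoints to a coarse grid.

**Lemma 3.** *Let $X$ be stationary, integrable and associated. Let $t$ be dyadic and $y\ge1$, with $\mathbb EX[0,t)^+\le y$. Suppose that the event*
$$A=\{X[J]\ge-y\text{ for all intervals }J\subseteq[0,2t)\}$$
*has probability $p>0$. Let $h$ be dyadic with $h\le10^{-11}tp^8/y^2$. Then, with probability at least $3p/4$, every suffix $J$ of $[0,h)$ has $X[J]\ge-2$. The same statement holds for prefixes.*

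Let $T\ge4$ and $t=T/4$. By (11), the pooled deficit $X$ satisfies the moment hypothesis of Lemma 3. An interval witnessing $\mathcal E(T,y)$ contains one of the six $2t$-blocks in $[0,3T)$. Since $X\ge Y$,
$$\mathbb P[\mathcal E(T,y)]\le6p.\tag{13}$$
We may therefore assume $p>0$. We claim that
$$\mathbb P[\mathcal E(T,y)]\le Cy^4p^{-18}u^{(y-6)/5}.\tag{14}$$

If $10^{-11}tp^8/y^2<1$, this follows from (12). Otherwise, let $h$ be the largest value allowed in Lemma 3, so that $T/h\le Cy^2p^{-8}$. Fix $h$-blocks $Q,Q'$ in $[0,3T)$, with $Q$ no later than $Q'$. Consider three events:

- $G$: every prefix $J$ of $Q$ has $F_1(J)\ge-3$.
- $G'$: every suffix $J$ of $Q'$ has $F_1(J)\ge-3$.
- $H$: some interval $I$ with first slot in $Q$ and last slot in $Q'$ has $F_1(I)>y$.

For $J\subseteq Q$, we have $F_1(J)\ge X[J]-\sum_i\ell_i[Q]$. The last sum exceeds $1$ with probability at most $\varepsilon h\le p/4$. Lemma 3 thus gives $\mathbb P[G]\ge p/2$, and likewise $\mathbb P[G']\ge p/2$.

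All three events are increasing in the associated family $\{X_i(k)\}$. On their intersection, (10) shows that $F_3>y-6$ on the fixed interval running from the start of $Q$ to the end of $Q'$. By (11),
$$\mathbb P[H]\,(p/2)^2\le e\,u^{(y-6)/5}.$$
Summing over at most $(3T/h)^2$ pairs of blocks proves (14).

Multiplying (14) by the eighteenth power of (13) eliminates $p$ and gives
$$\mathbb P[\mathcal E(T,y)]\le Cy\,u^{(y-6)/95}.$$
For $y\ge400$, we have $(y-6)/95\ge2+y/200$. Since $u\le e^{-5}$, the bound is at most $Cyu^2e^{-y/40}$, and the lemma follows. ∎

### H. Proof of Lemma 3

For dyadic $h\le t$, put $\alpha(h)=16yp^{-2}\sqrt{h/t}$.

*Step 1: the sum over one block.* We show that
$$\mathbb EX[0,h)^+\le\alpha(h),\qquad \mathbb P\big[X[0,h)\ge-1\big]\ge p\,(1-\alpha(h)).\tag{15}$$

Let $n=t/h$ and $x_j=X[(j-1)h,jh)$. Define $x_j'$ and $A'$ in the same way from an independent copy of $X$. Fix a shift $m\in\{0,\ldots,n-1\}$ and signs $\sigma_1,\ldots,\sigma_n$. All sums below are over $1\le j\le n$. Set
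$$U=\sum_{\sigma_j=1}x_j,\qquad V=\sum_{\sigma_j=-1}x_j,\qquad V'=\sum_{\sigma_j=-1}x'_{j+m}.$$
By stationarity, $V'$ has the law of $V$. Since $U+V=X[0,t)$, inequality (8) gives $\mathbb E(U+V'+y)^+\le2y$.

Put $v_j=x_j-x'_{j+m}$. On $A\cap A'$,
$$U+V'+y=y+\tfrac12\sum_j(x_j+x'_{j+m})+\tfrac12\sum_j\sigma_jv_j\ \ge\ \tfrac12\sum_j\sigma_jv_j.$$
Average over uniformly random signs. Khintchine's inequality, $\mathbb E_\sigma|\sum_j\sigma_jv_j|\ge\|v\|_2/\sqrt3$, shows that on $A\cap A'$,
$$\mathbb E_\sigma(U+V'+y)^+\ge\frac{\|v\|_2}{4\sqrt3}\ge\frac{\sum_j|v_j|}{7\sqrt n}.$$

Next, average over $m$. On $A'$, the average of $x'_{j+m}$ is at least $-y/n$. So the average of $|v_j|$ is at least $x_j^--y/n$. Taking expectations over $A\cap A'$, we obtain
$$p\,\mathbb E\Big[\Big(\sum_jx_j^--y\Big)\mathbf 1_A\Big]\le14y\sqrt n,\qquad\text{so}\qquad \mathbb E\Big[\sum_jx_j^-\,\Big|\,A\Big]\le\frac{15y\sqrt n}{p^2}.$$
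In particular, some $j$ has $\mathbb E[x_j^-\mid A]\le\alpha(h)$. Markov's inequality and stationarity give the second half of (15).

Both $\sum_jx_j^+$ and $\mathbf 1_A$ are nondecreasing functions of $X$. Therefore
$$n\,\mathbb Ex_1^+\le\mathbb E\Big[\sum_jx_j^+\,\Big|\,A\Big]=\mathbb E\Big[\sum_jx_j^-+X[0,t)\,\Big|\,A\Big]\le\frac{15y\sqrt n}{p^2}+\frac yp,$$
which gives the first half.

*Step 2: the running maximum.* Let
$$M_h=\max_{0\le s\le h}X[0,s),\qquad D_h=M_h-X[0,h)=\max_{0\le s\le h}\big(-X[s,h)\big).$$
As functions of $X$, $M_h$ is nondecreasing and $D_h$ is nonincreasing. Moreover, $M_{2h}-M_h=(\widetilde M_h-D_h)^+$, where $\widetilde M_h$ is the analogue of $M_h$ for $[h,2h)$.

Fix $x>0$ and put $q=\sqrt{\alpha(h)/x}$. If $q<1$, let $z$ be the smallest number with $\mathbb P[D_h\le z]\ge q$. By association and (15),
$$q\,\mathbb P[M_h>z+x]\le\mathbb P[M_h>z+x,\ D_h\le z]\le\mathbb P\big[X[0,h)>x\big]\le q^2.$$
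Consequently,
$$\mathbb P[M_{2h}-M_h>x]\le\mathbb P[\widetilde M_h>z+x]+\mathbb P[D_h<z]\le2q.$$
The bound $2q$ is trivial when $q\ge1$. Integrating over $x\in(0,1)$ gives $\mathbb E\min(M_{2h}-M_h,1)\le4\sqrt{\alpha(h)}$.

Now sum over dyadic scales, using $\mathbb EM_1\le\alpha(1)$. Whenever $\alpha(h)\le1$,
$$\mathbb P[M_h>1]\le\alpha(1)+4\sqrt{\alpha(h)}\sum_{j\ge1}2^{-j/4}\le23\sqrt{\alpha(h)}.$$

For $h$ as in the lemma, $\alpha(h)\le10^{-4}p^2$. Combining the last display with (15),
$$\mathbb P[D_h\le2]\ge p(1-10^{-4})-0.23\,p\ge3p/4.$$
This is the claim for suffixes. The hypotheses are invariant under time reversal, which gives the claim for prefixes. ∎

### I. Proof of Theorem 2

Fix $K>\kappa$. Choose an integer $m\ge10$ such that $\delta=1/m$ satisfies $13\delta\le K-\kappa$. Constants may now depend on $K$. We write $X_i$ also for $X_i(0)$.

*Step 1: reductions.* Replacing $X_i$ by $[X_i]_{[-1,1]}$ leaves the charge of the private battery unchanged and does not increase its loss. By (4), it lowers the shared loss by at most $\sum_i\mathbb E(X_i-1)^+\le\varepsilon$. So we may assume $|X_i|\le1$. Define
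$$a_i=(\mathbb EX_i)^-+\varepsilon_i\le2,\qquad a=\sum_ia_i,\qquad \rho=a/\varepsilon\ge1.$$

By (2), $\mathbb EX_i\le\varepsilon_i$. Hence $|\mathbb EX_i|\le a_i$ and $\mathbb EX_i\le2\varepsilon_i-a_i$. Lemma 1 gives $\mathbb Ee^{X_i}\le1+e^3\varepsilon_i$. With $\theta_0=e^{-4}/2$, the two inequalities in (5) then give
$$\mathbb EX_i^2\le e^4a_i,\qquad \mathbb Ee^{\theta_0X_i}\le\exp(\varepsilon_i-\theta_0a_i/2).\tag{16}$$

Consider a battery of size $K$ driven by $\bar X=X-\mathbb EX(0)$. It satisfies $(w(0)+\bar X(0))^2\ge w(1)^2+2K\ell(0)$. Since $w(0)$ and $\bar X(0)$ are independent, $\mathsf L(\bar X,K)\le\operatorname{Var}X(0)/(2K)$. By (4) and (16), $\mathsf L(X,K)\le Ca=C\rho\varepsilon$. We may therefore assume that $\rho$ exceeds any given constant.

Let $W=\sup_{n\ge0}X[0,n)$. We claim that
$$\mathsf L(X,K)\le Ca\,\mathbb E(W+\delta-K)^+.\tag{17}$$
Put $\tau_0=0$, and let $\tau_{j+1}$ be the first $n>\tau_j$ with $|X[\tau_j,n)|>\delta$. By Kolmogorov's inequality, $\mathbb P[\tau_1>n]\ge1/2$ for $0\le n\le c/a$. Thus $\mathbb E\tau_1\ge c/(2a)$, and these renewals occur at rate at most $Ca$.

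Assign a loss interval $[n,n')$ to the index $j$ with $\tau_j\le n<\tau_{j+1}$. Its loss is at most $X[\tau_j,n')+\delta-K$. Also $X[\tau_j,n')>K-\delta>\delta$, so $\tau_{j+1}\le n'$. Distinct loss intervals therefore receive distinct indices, and the strong Markov property gives (17).

It remains to prove that $\mathbb E(W+\delta-K)^+\le C/\rho$.

*Step 2: large deficits.* For $2\le j\le m$, call a value $X_i(k)$ *large of type $j$* if
$$\frac{1+\delta}{j}<X_i(k)\le\frac{1+\delta}{j-1},$$
and give it *weight* $1/j$. We show that
$$\mu_j:=\sum_i\mathbb P\big[X_i>(1+\delta)/j\big]\le Ca\,\rho^{-1/j}.\tag{18}$$

Users with $a_i=0$ have $X_i=0$. Fix any other user, and let $\mu$ be its term in the sum. By (16), $\mu\le Ca_i$. Take $n=\lceil\gamma/a_i\rceil$ for a small constant $\gamma$, and consider $n$ consecutive deficits of this user.

With probability at least $1/2$, every sum of $n-1$ of them is at least $-\delta/(2m)$. This is trivial if $n=1$. If $n\ge2$, then $na_i\le2\gamma$, and Kolmogorov's inequality keeps all partial sums within $\delta/(6m)$ of zero with probability at least $1/2$, which suffices.

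Since $n\mu\le C$, some deficit exceeds $(1+\delta)/j$ with probability at least $cn\mu$. Both events are increasing, so
$$\mathbb P\big[X_i[0,n)>(1+\delta/2)/j\big]\ge cn\mu.$$
If this happens in $j$ successive $n$-blocks, then by (2) the private battery loses at least $\delta/2$. Hence $jn\varepsilon_i\ge(\delta/2)(cn\mu)^j$, which gives $\mu\le C\varepsilon_i^{1/j}a_i^{1-1/j}$. Summing over users with Hölder's inequality proves (18).

*Step 3: combining large and small deficits.* Let $V_i(k)=0$ if $X_i(k)$ is large, and $V_i(k)=X_i(k)$ otherwise. Then $V_i\le\min(X_i,2\delta)$. For $\theta_*=(1-4\delta)\log\rho$, Lemma 1 with $\xi=2\delta$ gives
$$\mathbb Ee^{\theta_*V_i}\le\exp(m\rho^{1-\delta}\varepsilon_i).$$
Set
$$\theta_1=(1-\delta)\theta_*+\delta\theta_0\ge(1-5\delta)\log\rho,\qquad \beta=\delta\theta_0/4,\qquad \lambda_i=m\rho^{1-\delta}\varepsilon_i-2\beta a_i.$$
By (16) and Hölder's inequality, both $\mathbb Ee^{\theta_0X_i}$ and $\mathbb Ee^{\theta_1V_i}$ are at most $e^{\lambda_i}$. Each $\lambda_i\ge-1$. For large $\rho$, we also have $\sum_i\lambda_i\le-\beta a$ and $\theta_1\ge\theta_0$.

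Let $(Z,\theta)$ be either $(X,\theta_0)$ or $(V,\theta_1)$. Fix a real $v$ and types $j_1,\ldots,j_\nu$, with $0\le\nu\le m$ and total weight $\omega$. Consider the event that, for some $n$:

- there are $\nu$ distinct pairs $(i,k)$ with $0\le k<n$ that carry large values of these types, and
- the sum of $Z_i(k)$ over all other pairs with $0\le k<n$ exceeds $v$.

We claim that its probability is at most
$$C\rho^{-\omega}e^{-\theta v}.\tag{19}$$

Fix the pairs, and let $n_0-1$ be their last slot, with $n_0=0$ if $\nu=0$. The sums $S(n)$ over the other pairs are independent of the values at the chosen pairs. For $n\ge n_0$, the process $e^{\theta S(n)}$ is a supermartingale whose initial mean is at most $e^{\nu-\beta an_0}$. So $S(n)$ exceeds $v$ for some $n\ge n_0$ with probability at most $e^{\nu-\beta an_0-\theta v}$.

This proves (19) for $\nu=0$. For $\nu\ge1$, summing over the pairs and using (18) gives
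$$e^{\nu-\theta v}\prod_l\mu_{j_l}\sum_{n_0\ge1}\nu n_0^{\nu-1}e^{-\beta an_0}\le Ce^{-\theta v}\prod_l\frac{\mu_{j_l}}a\le C\rho^{-\omega}e^{-\theta v}.$$

*Step 4: the packing inequality.* For integers $j_l\ge2$ with $\omega=\sum_l1/j_l<1$, we have
$$\sum_l\frac1{j_l-1}\le\omega+\kappa-1.\tag{20}$$
This is the bin packing bound of [13], [14], and we include its proof.

Sort the $j_l$ increasingly. Suppose the first $i-1$ of them are $s_1,\ldots,s_{i-1}$ and the next, if any, is not $s_i$. The remaining ones have total weight less than $1/(s_i-1)$. Each is therefore at least $s_i$, and hence at least $s_i+1$. Together they contribute at most $1/(s_i(s_i-1))$ to $\sum_l1/(j_l(j_l-1))$. It follows that
$$\sum_l\frac1{j_l-1}-\omega=\sum_l\frac1{j_l(j_l-1)}\le\sum_{l\ge1}\frac1{s_l(s_l-1)}=\kappa-1.$$

*Step 5: conclusion.* Suppose that $X[0,n)>K-\delta+z$ for some $n$, where $z\ge0$. Consider the large values in $[0,n)$.

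If their total weight is at least $1$, some $\nu\le m$ of them already have weight at least $1$. The remaining deficits sum to more than $z-m$. By (19) with $(X,\theta_0)$, summed over the finitely many lists of types, this case has probability at most $C\rho^{-1}e^{-\theta_0z}$.

Otherwise their weight is $\omega<1$, and there are fewer than $m$ of them. By (20), their sum is at most $\omega+\kappa-1+2\delta$. The $V_i(k)$ then sum to more than
$$z+(K-\kappa-3\delta)+1-\omega\ \ge\ z+10\delta+1-\omega.$$
Since $\delta\le1/10$, we have $\omega+(1-5\delta)(10\delta+1-\omega)\ge1$. By (19) with $(V,\theta_1)$, this case also has probability at most $C\rho^{-1}e^{-\theta_0z}$.

Integrating over $z$ gives $\mathbb E(W+\delta-K)^+\le C/\rho$. By (17), $\mathsf L(X,K)\le Ca/\rho=C\varepsilon$. ∎

## IV. Concluding Remarks

The economy of scale observed in [1] holds at every battery size, up to an absolute constant, when users are independent of one another and positively associated in time. Markov structure and light tails are not needed. The shared battery can then be sized from the users' standalone losses alone.

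Three mathematical questions remain. For associated users, the threshold in $K$ for a constant factor guarantee lies between $\kappa$ and $K_0$, and we do not know whether it equals $\kappa$. Theorem 2 does not decide the case $K=\kappa$. We also do not know whether the factor $1+K_0/K$ can be replaced by $1$ for large $K$.

The model leaves out transmission limits, conversion losses, and daily or seasonal cycles common to all users. Section II-A shows that nearly periodic behavior can remove the economy even among independent users. This suggests provisioning separately for predictable cycles and for persistent random fluctuations.
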